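# Sharp Error Rates for Deinterleaving Renewal Processes With Small Jitter

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper studies the smallest fraction of pulses that must be misclassified when a fixed number of independent renewal processes with known spacing densities are separated by timing. A lower bound is derived for arbitrary densities with finite means. It is tight to first order for small sub-Gaussian jitter, provided that no period is an integer multiple of another. For truncated Gaussian spacings and such periods, the leading constant is explicit and maximum likelihood attains it. This explains the factor of about 5 between the bound and the simulations of Young, Høst-Madsen and Nosal. For two truncated Gaussian sources with the same small jitter and period ratio at most 5/4, the optimum error is found up to absolute constants, together with the exact limiting curve of the transition to guessing. Finally, truncated Gaussian sources with periods of order 1 and jitters of order ε can be separated with vanishing error if and only if every two differ by much more than ε² in period or in jitter.

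*Index Terms*—Deinterleaving, renewal process, jittered PRI radar, Bayes error, maximum likelihood, resolution limit.

## I. INTRODUCTION

Each of $K$ sources emits pulses according to a renewal process, and a receiver records the arrival times without their origin. What fraction of the pulses must it assign to the wrong source? The question arises for jittered radar, click trains and spike trains, and it has three parts:

- *Accuracy:* What is the smallest error probability of any algorithm?
- *Algorithms:* Does the maximum likelihood (ML) assignment reach it?
- *Resolution:* How similar can two sources be before separation fails?

The closest work is that of Young, Høst-Madsen and Nosal [1]. They compute the ML assignment by a Viterbi-type algorithm. Their Theorem 2 bounds the error from below for two truncated Gaussian sources, using a genie that reveals all labels but two. Their simulated errors are about 5 times the bound, and they leave open whether the bound is loose or ML is suboptimal.

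Among related papers, [2] gives a likelihood method for Markov renewal streams in clutter. [3] and [4] prove consistency when the pulses carry symbols from disjoint alphabets and the goal is to partition the symbols. [5] derives an error lower bound for two interleaved hidden Markov processes. For the different problem of matching two point clouds, [6] gives recovery thresholds and discusses the tracking of Brownian particles, and [7] obtains the leading low-density error from swaps of two points. We know of no earlier matching upper and lower bounds for timing-only separation of renewal processes.

This paper answers the three questions for small jitter. Theorem 1 sharpens the genie argument of [1] and extends it to $K$ sources with general densities. Theorem 2 shows that, for fixed periods with no integer ratio, the new bound is tight and Gaussian ML is optimal to first order. For close periods, Theorems 3 and 4 show that another kind of error takes over, in which long stretches of two trains are exchanged.

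## II. SYSTEM MODEL AND PROBLEM DESCRIPTION

The sources $S_1,\dots,S_K\subset\mathbb R$, $K\ge2$, are independent stationary renewal processes. Source $k$ has a known spacing density $f_k$ on $(0,\infty)$ with finite mean $1/\lambda_k$, and $\Lambda=\sum_k\lambda_k$. An algorithm observes the pulse times in $[0,T]$ and labels each pulse. Its error probability is

$$P_e=\limsup_{T\to\infty}\frac{E[\text{number of wrong labels}]}{\Lambda T}.\tag{1}$$

Let $P_e^*$ be the infimum over all algorithms. The error $P_{e,k}$ on source $k$ is defined in the same way, with denominator $\lambda_kT$. As in [1], ML maximizes $\sum_k\sum_g\log f_k(g)$, where $g$ runs over the spacings between consecutive pulses labeled $k$.

We write $\mathcal N_0(\mu,\sigma^2)$ for $\mathcal N(\mu,\sigma^2)$ conditioned to be positive, and call $\mu$ the period and $\sigma$ the jitter. The normal distribution function is $\Phi$, and $Q=1-\Phi$. A quantity is *negligible* if it vanishes faster than every power of the jitter. Positive constants $c,C$ may change from line to line.

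We use the following standard form of Campbell's formula [8, Ch. 13]. A *pattern* consists of a finite string of consecutive pulses from each of some of the sources. As a function of the pulse positions, its intensity is

$$\prod_k\Big(\lambda_k\prod_{g\text{ spacing in string }k}f_k(g)\Big).\tag{2}$$

Given an occurrence of the pattern, the remaining spacings of these sources are independent with their usual laws, and the other sources are independent and stationary.

Probabilities for a *typical pulse* are rates per unit time divided by $\Lambda$. For every $T$, the ratio in (1) is an average, over positions in $[0,T]$, of error probabilities for a typical pulse. Hence the Bayes error for a typical pulse, with any side information, is a lower bound on this ratio and on $P_e^*$.

## III. TIMING-BASED SEPARATION WITH FIXED PERIODS

### A. Theoretical Error Analysis

Put a typical pulse at $0$, and let its nearest neighbor be at $z$. Following [1], a genie reveals all other labels and the unordered pair $\{k,l\}$ of labels of these two pulses. Suppose $k\ne l$. Among the other pulses, let the closest ones on each side be at $-t_1,t_2$ for source $k$ and at $-t_3,t_4$ for source $l$.

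By (2), the hypotheses that the pulse at $0$ comes from $k$ and from $l$ have rates $\lambda_k\lambda_l$ times, respectively,

$$\begin{aligned}p_{kl}&=f_k(t_1)f_k(t_2)f_l(t_3+z)f_l(t_4-z),\\ \tilde p_{kl}&=f_k(t_1+z)f_k(t_2-z)f_l(t_3)f_l(t_4).\end{aligned}\tag{3}$$

The pulse at $z$ is the nearest neighbor exactly when all $t_i>|z|$ and no other source has a pulse in $[-|z|,|z|]$. Source $m$ misses an interval of length $x$ with probability

$$V_m(x)=\lambda_m\int_x^\infty(g-x)f_m(g)\,dg\ge1-\lambda_mx .$$

The remaining data have the same law under both hypotheses. The optimum test therefore picks the larger term in (3), and the smaller term gives its error rate. This proves the following bound.

**Theorem 1:** For any $K$ and any spacing densities with finite means,

$$P_e^*\ge B:=\sum_{k<l}\frac{\lambda_k\lambda_l}{\Lambda}\int_{\mathbb R}\prod_{m\ne k,l}V_m(2|z|)\int_{(|z|,\infty)^4}\min(p_{kl},\tilde p_{kl})\,dt\,dz .$$

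To evaluate $B$ for $f_k=\mathcal N_0(\mu_k,\sigma_k^2)$, define

$$\sigma_{kl}=\frac{\sigma_k\sigma_l}{\sqrt{\sigma_k^2+\sigma_l^2}},\qquad G=\frac{4}{\sqrt\pi\,\Lambda}\sum_{k<l}\lambda_k\lambda_l\sigma_{kl}.\tag{4}$$

For positive spacings,

$$\log\frac{p_{kl}}{\tilde p_{kl}}=\frac{z^2}{\sigma_{kl}^2}+z\,\frac{t_1-t_2}{\sigma_k^2}-z\,\frac{(t_3+z)-(t_4-z)}{\sigma_l^2}.$$

Without truncation, this variable is Gaussian under $p_{kl}$, with mean $z^2/\sigma_{kl}^2$ and variance $2z^2/\sigma_{kl}^2$. By symmetry, either hypothesis is then rejected wrongly with probability $Q(|z|/(\sqrt2\sigma_{kl}))$, and

$$\int_{\mathbb R}Q\Big(\frac{|z|}{\sqrt2\,\sigma_{kl}}\Big)dz=\frac{2\sigma_{kl}}{\sqrt\pi}.\tag{5}$$

For $|z|\le\min_k\mu_k/4$, the truncation and the constraints $t_i>|z|$ have a negligible effect. Also $\prod V_m(2|z|)\ge1-2\Lambda|z|$. Consequently,

$$P_e^*\ge B\ge G-O(\max_k\sigma_k^2),\tag{6}$$

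uniformly for periods in a compact subset of $(0,\infty)$. The next theorem shows that the genie can be dispensed with.

**Theorem 2:** Fix $\mu_1,\dots,\mu_K>0$ such that $\mu_k/\mu_l$ is not an integer for any $k\ne l$, and let $\varepsilon\to0$.

(a) If $f_k=\mathcal N_0(\mu_k,\sigma_k^2)$ with $\sigma_k=\varepsilon s_k$ and fixed $s_k>0$, then $P_e^*$ and $P_e^{\rm ML}$ both equal $G+O(\varepsilon^2\log(1/\varepsilon))$. Moreover,

$$P_{e,k}^{\rm ML}=\frac2{\sqrt\pi}\sum_{l\ne k}\frac{\sigma_k\sigma_l}{\mu_l\sqrt{\sigma_k^2+\sigma_l^2}}+O\big(\varepsilon^2\log(1/\varepsilon)\big).\tag{7}$$

(b) If the spacings $g_k$ have any densities such that, for a fixed $c>0$,

$$P(|g_k-\mu_k|>\varepsilon x)\le2e^{-cx^2}\quad\text{for all }x>0,\tag{8}$$

then $B\le P_e^*\le B+O(\varepsilon^2\log(1/\varepsilon))$.

Appendix A contains the proof.

### B. Performance Comparison

As the jitter vanishes, the truncation factors in [1, Theorem 2] tend to one. The leading term of that bound on $P_{e,1}$ is

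$$\frac1{\mu_2}\int_0^\infty Q\Big(\frac z{\sqrt2\sigma_1}\Big)Q\Big(\frac z{\sqrt2\sigma_2}\Big)dz=\frac{\sigma_1+\sigma_2-\sqrt{\sigma_1^2+\sigma_2^2}}{2\sqrt\pi\,\mu_2}.$$

The ratio of (7) to this expression tends to

$$2+\frac{2(\sigma_1+\sigma_2)}{\sqrt{\sigma_1^2+\sigma_2^2}}>4 .$$

The experiment in [1, Fig. 2] has periods $1$ and $\pi$ and equal jitters. The limit there is $2+2\sqrt2\approx4.83$, in agreement with the reported factor of about 5. To first order, the whole gap comes from the earlier bound and none of it from ML.

## IV. CLOSE PERIODS

The quantity $G$ is of the order of the jitter even for identical sources, which cannot be separated at all. When two periods are close, the trains drift slowly through each other, and the entire stretch between two encounters can be exchanged. This error is described by

$$F(\gamma)=\frac1\gamma-\frac1{e^\gamma-1},\qquad F(0)=\frac12 .$$

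The function $F$ is decreasing, and $F(\gamma)\sim1/\gamma$ as $\gamma\to\infty$.

**Theorem 3:** Let $K=2$ and $f_k=\mathcal N_0(\mu_k,\sigma^2)$, with $\mu_1\le\mu_2\le\frac54\mu_1$. Put $\Delta=\mu_2-\mu_1$ and $\gamma=\mu_1\Delta/\sigma^2$. There are absolute constants $c,C>0$ such that, whenever $\sigma\le c\mu_1$,

$$c\,(F(\gamma)+G)\le P_e^*\le C\,(F(\gamma)+G).$$

If $\sigma/\mu_1\to0$ and $\Delta/\sigma$ tends to $0$ or to $\infty$, then $P_e^*/(F(\gamma)+G)\to1$.

In this setting the optimum error has three regimes.

| Period difference | Leading term of $P_e^*$ |
|---|---|
| $\Delta=\gamma\sigma^2/\mu_1$, $\gamma$ fixed | $1/\gamma-1/(e^\gamma-1)$ |
| $\sigma^2/\mu_1\ll\Delta\ll\sigma$ | $\sigma^2/(\mu_1\Delta)$ |
| $\sigma\ll\Delta\le\mu_1/4$ | $\sqrt{8/\pi}\;\sigma/(\mu_1+\mu_2)$ |

In the first two rows the error exceeds the bound of [1] by an unbounded factor. The scale $\sigma^2$ is also the resolution limit for more sources and for unequal jitters.

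**Theorem 4:** Fix $K$, and let $f_k=\mathcal N_0(\mu_k,\sigma_k^2)$ depend on $\varepsilon\to0$. Suppose all $\mu_k$ and $\sigma_k/\varepsilon$ stay in a compact subset of $(0,\infty)$. Then $P_e^*\to0$ if and only if

$$\min_{k\ne l}\frac{|\mu_k-\mu_l|+|\sigma_k-\sigma_l|}{\varepsilon^2}\to\infty .\tag{9}$$

These theorems are proved in Appendices B and C.

## V. CONCLUSION

For small Gaussian jitter and fixed periods with no integer ratio, we found the optimum error to first order and showed that ML attains it. For Gaussian sources with comparable periods and comparable small jitters, we found exactly when the error can vanish. The sharp constants for integer period ratios, and for $\Delta$ of the same order as $\sigma$, remain open. Unknown parameters and missed pulses are not treated.

## APPENDIX A
## PROOF OF THEOREM 2

Order the periods as $\mu_1>\dots>\mu_K$, and put $W=5K\mu_1$. The *gaps* of a locally finite set are the closures of the components of its complement, including unbounded ones. For an assignment $S=(S_1,\dots,S_K)$, a gap of $S_k$ of length $g$ has *deviation* $|g-\mu_k|$. Let $r(S,I)\in[0,\infty]$ be the largest deviation of any gap that meets the interval $I$.

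The first lemma says that two nearly periodic assignments must nearly agree. Its device of isolating one frequency at a time comes from the Mirsky–Newman theorem on covering the integers by progressions; see [9, Ch. I].

**Lemma 5:** There are $r_0,C_0>0$, depending only on the periods, with the following properties. Let $W\le|I|\le2W$, let $S,S'$ assign the same pulses within $I$, and let $r(S,I)\le r\le r_0$.

(i) If $r(S',I)\le r$, every point of $S_k\cap I$ is within $C_0r$ of $S'_k$, and conversely.

(ii) If, for each $k$, either $S'_k$ misses $I$ or all its gaps meeting $I$ have deviation at most $r$, then no $S'_k$ misses $I$.

*Proof:* Center $I$ at $0$. The gaps of $S_k$ that meet $I$ cover $I$, and there are boundedly many of them. Their endpoints are therefore within $O(r)$ of consecutive terms of a progression $\phi_k+\mu_k\mathbb Z$. In particular, for small $r_0$, the size of $S_k\cap I$ is within $2$ of $|I|/\mu_k$. If some $S'_k$ in (ii) missed $I$, counting the pulses under both assignments would give $|I|/\mu_1\le4K$. This contradicts $|I|\ge W$.

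For (i), define $\phi'_k$ in the same way, and let

$$\psi_k=e_k*1_{[0,\mu_{k+1}]}*\dots*1_{[0,\mu_K]},\qquad e_k(x)=e^{2\pi ix/\mu_k}(1-|x|/\mu_k)_+ .$$

This function is Lipschitz and supported in $[-K\mu_1,K\mu_1]$. Each periodization $\Psi_{kl}(\phi)=\sum_n\psi_k(\phi+n\mu_l)$ is Lipschitz. It is constant for $l>k$, because of the factor $1_{[0,\mu_l]}$. For $l=k$,

$$\Psi_{kk}(\phi)=e^{2\pi i\phi/\mu_k}\prod_{l>k}\int_0^{\mu_l}e^{-2\pi iu/\mu_k}du,$$

and the product is nonzero since $0<\mu_l<\mu_k$.

Summing $\psi_k$ over the pulses under both assignments gives $\sum_l[\Psi_{kl}(\phi_l)-\Psi_{kl}(\phi'_l)]=O(r)$. Hence

$$\operatorname{dist}(\phi_k-\phi_k',\mu_k\mathbb Z)\le Cr+C\sum_{l<k}\operatorname{dist}(\phi_l-\phi_l',\mu_l\mathbb Z).$$

By induction on $k$, all these distances are $O(r)$, which proves (i). ∎

Define the energy

$$\mathcal E(S)=\sum_k\sum_g\frac{(g-\mu_k)^2}{2s_k^2},$$

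where $g$ runs over the lengths of the bounded gaps of $S_k$. In case (a), let $\hat S$ be the ML assignment. In case (b), set $s_k=1$ and let $\hat S$ minimize $\mathcal E$. In both cases (8) holds, and every assignment $S'$ that differs from $\hat S$ at $d$ pulses satisfies

$$\mathcal E(\hat S)\le\mathcal E(S')+C\varepsilon^2\big(d+\log(1/\varepsilon)\big).\tag{10}$$

Indeed, in case (a), $-\log f_k(g)$ is $(g-\mu_k)^2/(2\varepsilon^2s_k^2)+\log\varepsilon$ plus a bounded constant. The total numbers of spacings in two assignments differ by at most $K$, which gives (10).

Divide $[0,T]$ into closed blocks $I_j$ of equal length in $[W,2W]$. Let $S$ now be the true assignment on $\mathbb R$, and put

$$a_j=r(S,I_j),\quad b_j=r(\hat S,I_j),\quad\rho_0=M\varepsilon\sqrt{\log(1/\varepsilon)},\quad\rho=M\rho_0 .$$

Call a pulse *regular* if its block has two neighbors and $\max(a_j,b_j)\le C_1\rho$ on all three blocks.

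**Lemma 6:** For suitable constants $M,C_1$ and small $\varepsilon$, the expected number of pulses that are not regular is at most $C(1+T\varepsilon^2)$.

*Proof:* Let $N_j$ be the number of pulses in $I_j$, and let

$$A_j=(1+N_j)(1+a_j^2)\,1\{a_j>\rho_0\}.$$

Then $N_j\le C+A_j$, and the true gaps meeting $I_j$ have energy at most $C(\rho_0^2+A_j)$.

Call a block *bad* if $a_j>\rho_0$ or $b_j>\rho$, and *good* otherwise. Consider a maximal run of $m$ bad blocks, and let $A$ be the sum of $A_j$ over the run. The constants in (11) and (12) below do not depend on $M$.

We compare $\hat S$ with an assignment that is correct on the run. An adjacent good block has boundedly many pulses. We can therefore choose a splice point within $\mu_1$ of its center and at distance at least $c$ from all pulses. If the run reaches an end of $[0,T]$, use that end instead. Let $S'$ equal $S$ between the two points and $\hat S$ outside.

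For small $\varepsilon$ we have $C_0\rho<c$. By Lemma 5(i), the last points of $S_k$ and $\hat S_k$ before an interior splice point are then within $C_0\rho$ of each other. The same holds for the first points after it. Each gap of $S'$ across that point thus has deviation $O(\rho)$.

Let $H$ be the sum of squared deviations of the bounded gaps of $\hat S$ that meet the run. Gaps wholly outside the spliced interval cancel in (10), and $d\le Cm+A$. Therefore

$$H\le C(\rho^2+m\rho_0^2+A).\tag{11}$$

At most $A$ blocks of the run have $a_j>\rho_0$, and at most $4K$ contain the first or last point of some $\hat S_k$. In any other block of the run, an unbounded gap that meets the block contains it. Lemma 5(ii) then shows that the block meets a bounded gap of $\hat S$ with deviation $v>\rho$. Such a gap meets at most $C(1+v)\le C'v^2/\rho^2$ blocks. Hence

$$m\le A+4K+CH/\rho^2\le C+Cm/M^2+CA/\rho^2 .\tag{12}$$

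For large $M$, this gives $m\le C(1+A/\rho^2)$.

If $A>0$, then $A\ge1$ and $m\le CA/\rho^2$. If $A=0$, then $m\le C$ and $H\le C\rho^2$. If, in addition, the run lies between two good blocks, all gaps meeting it are bounded. In that case $\max(a_j,b_j)\le C_1\rho$ throughout the run.

At most two runs reach the ends of $[0,T]$. The number of pulses that are not regular is therefore at most $C+C\rho^{-2}\sum_jA_j$.

Finally, counting the gaps that meet a block and using (8) gives

$$P(a_j>\rho_0)\le\sum_k\lambda_kE\big[(2W+g_k)1\{|g_k-\mu_k|>\rho_0\}\big]\le C\varepsilon^{cM^2}.$$

The same count bounds every moment of $a_j$ uniformly in $\varepsilon$. The moments of $N_j$ are uniformly bounded too, because $P(g_k>\mu_k/2)\ge1/2$. By Cauchy–Schwarz, $EA_j\le C\varepsilon^4$ for large $M$, and the lemma follows. ∎

Put $\delta=C_0C_1\rho$, and let $x\in S_k$ be regular. By Lemma 5(i), a pulse in its three blocks can receive a label $l$ only if it is within $\delta$ of $S_l$. Thus $x$ is labeled correctly unless some $y\in S_l$, $l\ne k$, has $|x-y|\le\delta$.

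Suppose such a $y$ exists. Let $x^\pm$ and $y^\pm$ be the true neighbors of $x$ in $S_k$ and of $y$ in $S_l$. Discard $x$ if a third source has a pulse within $\delta$ of one of these six pulses. By (2) and independence, discarded pulses have rate $O(\delta^2)$.

For the remaining $x$, we have $x^\pm=x\pm\mu_k+O(\rho)$. The nearby points of $S_l$ are within $O(\rho)$ of $x+\mu_l\mathbb Z$. Since $\mu_k\notin\mu_l\mathbb Z$, no other pulse is within $\delta$ of $x^\pm$, so these two pulses are labeled correctly. The same holds for $y^\pm$.

The pulses $x,y$ receive labels in $\{k,l\}$. Their labels differ, because the gaps of $\hat S$ here have deviation $O(\rho)$. For the same reason, the one labeled $k$ has neighbors $x^\pm$ in $\hat S_k$, and the other has neighbors $y^\pm$ in $\hat S_l$. Thus $\hat S$ supplies all the information that the genie uses in (3).

For (b), compute $\hat S$. Then relabel by the test (3) each pulse whose nearest neighbor is within $\delta$, with $\hat S$ in place of the genie. At a regular pulse that is not discarded, this algorithm errs only if the genie-aided test errs. Its error is at most $B+O(\delta^2)$, and $\delta^2=O(\varepsilon^2\log(1/\varepsilon))$.

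For (a), an ML error at such a pulse means that $x$ and $y$ are exchanged. Exchanging them back cannot raise the likelihood, so $\tilde p_{kl}\ge p_{kl}$. By (2) and (5), the rate of errors on source $k$ is at most

$$\frac2{\sqrt\pi}\sum_{l\ne k}\lambda_k\lambda_l\sigma_{kl}+O(\delta^2).$$

These bounds add up to $\Lambda G+O(\delta^2)$. By (6), each is therefore an equality up to $O(\delta^2)$. Since $\lambda_l-1/\mu_l$ is negligible, (7) follows. ∎

## APPENDIX B
## PROOF OF THEOREM 3

### A. Reduction to Brownian Motion

Scale time so that $\mu_1=1$, and put

$$h=\sqrt\sigma,\quad\ell=1-2h,\quad N=\lceil\sigma^{-3}\rceil,\quad\kappa=2\lambda_1\lambda_2/\Lambda\le1 .$$

Then $G=\kappa\sigma\sqrt{2/\pi}$. Under $P_z$, let the two sources have pulses $X_n$ and $Y_n$, $n\in\mathbb Z$, with $X_0=0$, $Y_0=z$ and independent spacings. Interpolate $Z_n=Y_n-X_n$ by independent Brownian bridges with variance parameter $2\sigma^2$.

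We work on $|n|\le2N$ and discard events of negligible probability, uniformly in $z$ and $\Delta$. We may then treat $Z$ as a Brownian motion with drift $\Delta$ and variance parameter $2\sigma^2$, and assume that each spacing is within $h/2$ of its period. When $\Delta\le\sigma$, all spacings then lie in $[1-h,1+h]$. In that case we may also assume that $Z$ oscillates by less than $h$ on each $[n,n+1]$.

We need three standard facts [10].

1. A bridge of unit duration from $u>0$ to $v>0$ hits $0$ with probability $e^{-uv/\sigma^2}$.
2. For any drift, $Z$ stays in a given interval of length $2$ for a time $t$ with probability at most $Ce^{-c\sigma^2t}$.
3. Started at $z\in[0,L]$, the process $Z$ hits $0$ before $L$ with probability $q_L(z)$, where

$$q_L(z)=\frac{e^{-\gamma z}-e^{-\gamma L}}{1-e^{-\gamma L}},\qquad\int_0^Lq_L(z)\,dz=LF(\gamma L).\tag{13}$$

The case $\gamma=0$ is read as a limit. Write $q=q_1$, and extend it by $1$ on the negative axis.

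Up to a negligible event, the nearest neighbor of a typical pulse comes from the other source and is within $z_*=(\mu_2+h)/2$. Each such pair serves at most two pulses. By (2), any event $U$ determined by the pair and its surroundings satisfies

$$P(U\text{ for a typical pulse})\le\kappa\int_{|z|\le z_*}P_z(U)\,dz+\text{negligible}.\tag{14}$$

### B. Lower Bound

By (6), $P_e^*\ge(1-o(1))G$ uniformly in $\Delta$. We now prove that

$$P_e^*\ge(1-o(1))F(\gamma)\quad\text{uniformly for }\Delta\le\sigma.\tag{15}$$

The argument adapts the random-cluster coupling of Edwards and Sokal [11]. The realization of cut bonds by zeros of Brownian bridges is known from the Gaussian free field [12].

Let $\tau_i$ be the merged pulse times, $D_i$ their labels, and $w_i=\tau_{i+1}-\tau_i$. Bond $i$ joins pulses $i$ and $i+1$. Given the labeled pulses, cut the bonds independently. Bond $i$ is cut surely if $D_i=D_{i+1}$, and otherwise with probability

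$$\beta_i=\exp(-w_{i-1}w_{i+1}/\sigma^2).$$

The labels alternate within each resulting cluster. Call a finite cluster $\{a,\dots,b\}$ *flippable* if $a<b$, $D_{a-2}\ne D_{a-1}$ and $D_{b+1}\ne D_{b+2}$. A genie reveals the endpoints of the cluster of a typical pulse and all labels outside it. Two alternating labelings remain.

Suppose the cluster is flippable, and apply (2) to the pattern $a-2,\dots,b+2$. We have

$$f_k(g)=\frac{e^{-g^2/(2\sigma^2)+\mu_kg/\sigma^2-\nu_k}}{\sigma\sqrt{2\pi}},\qquad\nu_k=\frac{\mu_k^2}{2\sigma^2}+\log\Phi\Big(\frac{\mu_k}\sigma\Big).$$

The terms linear in $g$ telescope, so they agree for the two labelings.

For the quadratic terms, write each spacing as a sum of consecutive $w_i$ and expand. The coefficients of $w_i^2$ and $w_{i-1}w_i$ are the same for both labelings. The term $2w_{i-1}w_{i+1}$ occurs exactly when $D_i=D_{i+1}$. There are no other terms, because neither labeling has three equal labels in a row.

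Thus a boundary bond $i\in\{a-1,b\}$ contributes the factor $\beta_i$ in either case. It comes from the density if the labels agree, and from the cut probability if they differ. The inner bonds contribute the same factors to both labelings.

The posterior weights are therefore proportional to $e^{-\nu_1n_1-\nu_2n_2}$, where $n_k$ counts the pulses of the cluster labeled $k$. They are equal for a cluster of even size. Since $\nu_1\le\nu_2$, an optimum decision for any size is that the last pulse comes from source 1. Hence

$$P_e^*\ge P(\text{the cluster is flippable and ends with source 2}).\tag{16}$$

To estimate this probability, work under $P_z$ with $0<z<\ell$. When $X_m,Y_m,X_{m+1},Y_{m+1}$ are consecutive pulses in this order, the middle bond has cut probability $e^{-Z_mZ_{m+1}/\sigma^2}$. By fact 1, we may cut it exactly when $Z$ vanishes somewhere on $[m,m+1]$.

Any three consecutive pulses include two from one source, and they lie in one gap of the source that does not own the middle pulse. So $1-h\le w_i+w_{i+1}\le1+h$. If $w_i<\ell$, then $D_i\ne D_{i+1}$ and $w_{i\pm1}>h$, which gives $\beta_i\le e^{-1/\sigma}$. Up to a negligible event, every cut bond in our window thus has length at least $\ell$, and no two adjacent bonds are cut. In particular, $X_0$ and $Y_0$ lie in one cluster.

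If this cluster contains $X_m$ and $Y_m$, alternation forces $0<Z<2$ between times $0$ and $m$. By fact 2, for $|m|\le N$,

$$P_z(\text{the cluster contains }X_m\text{ and }Y_m)\le Ce^{-c\sigma^2|m|}+\text{negligible}.\tag{17}$$

So the cluster ends inside the window on both sides, up to a negligible event. It is then flippable, because the bonds adjacent to its boundary bonds are uncut.

Now suppose that $Z$ hits $0$ before $\ell$, at a time $\zeta$. By fact 2 we may assume $\zeta\le N$. With $n=\lfloor\zeta\rfloor$, all bonds from $X_0$ to $Y_n$ are uncut, and $|Z_{n+1}|<h$. If $Z_{n+1}>0$, the bridge cuts the bond after $Y_n$. If $Z_{n+1}<0$, the next pulse is $Y_{n+1}$, so that bond is again cut. The cluster therefore ends with source 2.

Pairs of consecutive pulses with labels $(1,2)$ are disjoint, and both pulses of such a pair count in (16). By (2) and (13),

$$P_e^*\ge\kappa\,\ell\,F(\gamma\ell)-\text{negligible}.$$

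For $\Delta\le\sigma$ we have $\kappa\ell\to1$ and $F(\gamma\ell)\ge F(\gamma)\ge c\sigma$. This proves (15).

### C. Upper Bounds

To label a pulse, number the pulses so that it and its nearest neighbor are $\tau_0<\tau_1$, and put $d_n=\tau_{2n+1}-\tau_{2n}$. We decide the source of $\tau_0$ and give $\tau_1$ the other label. The rules below use $O(N)$ pulses, so the ends of $[0,T]$ do not affect (1).

All spacings are at least $1-h$. So if $|Z_n|<1-h$, the pulses $X_n,Y_n$ are consecutive, and exactly the pairs of lower index precede them. Under $P_z$ with $|z|\le z_*$, this gives

$$d_n=|Z_n|\quad\text{whenever }|Z_n|<1-h.\tag{18}$$

*1) The case $\Delta\le\sigma$:* Put $r=\sqrt{\sigma d_0}$. Stop at the first $n\ge0$ with $d_n\le r$ or $d_n\ge\ell$. Assign $\tau_0$ to source 1 exactly when $d_n\ge\ell$. If there is no stop by time $N$, decide arbitrarily; this event is negligible by fact 2. The oscillation bound makes (18) valid up to and including the stopping time.

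For $z>0$, an error requires $Z$ to reach $(-\infty,r]$ before $1$. This has probability at most $q(z-r)$.

For $z<0$, an error requires either that $Z$ hits $-\ell$ before $0$, or that it first hits $0$ at a time $\zeta$ with $|Z_{\lceil\zeta\rceil}|>r$. By (13) and the strong Markov property, this has probability at most $q(\ell-|z|)+Ce^{-c|z|/\sigma}$.

For $0<\eta\le1/2$ we have $z-\sqrt{\sigma z}\ge(1-\eta)z-\sigma/\eta$. Since $z_*\le1/2+h$, inequality (14) gives

$$P_e^*\le\frac1{1-\eta}\Big(\int_0^{1/2+h}q+\int_{1/2-3h}^1q\Big)+\frac{C\sigma}\eta .$$

The function $q$ is decreasing and has integral $F(\gamma)$ over $[0,1]$, so $q(1/4)\le4F(\gamma)$. The two ranges overlap in length $4h$. Therefore

$$P_e^*\le(1+2\eta)(1+16h)F(\gamma)+C\sigma/\eta .\tag{19}$$

*2) The case $\sigma\le\Delta\le1/4$:* Put $n=\lceil d_0/(8\Delta)\rceil$, and assign $\tau_0$ to source 1 exactly when $d_n>d_{-n}$. For small $\sigma$, the means of $Z_{\pm n}$ are at most $9z_*/8+\Delta<0.96$ in absolute value. Their variances are at most $2\sigma$. So (18) applies up to a negligible event.

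The decision is then given by the sign of $(Z_n+Z_{-n})(Z_n-Z_{-n})$. The two factors have means $2z$ and $2n\Delta$, and each has variance $4n\sigma^2$. The error probability is at most

$$Q\Big(\frac{|z|}{\sigma\sqrt n}\Big)+Q\Big(\frac{\Delta\sqrt n}\sigma\Big)\le Q\Big(\frac{|z|}\sigma\Big)+2e^{-|z|\Delta/(16\sigma^2)}.$$

Here we used $n\ge|z|/(8\Delta)$, and $n\le|z|/(4\Delta)$ when $n\ge2$. Integrating in (14) gives

$$P_e^*\le G+C\sigma^2/\Delta .\tag{20}$$

For $\Delta\le\sigma$ we have $G\le CF(\gamma)$, and for $\Delta\ge\sigma$ we have $F(\gamma)\le\sigma^2/\Delta\le CG$. So (6), (15), (19) and (20) give the two-sided bound.

If $\Delta/\sigma\to0$, then $\sigma/F(\gamma)\to0$. The limit follows from (15) and (19) with $\eta=\sqrt{\sigma/F(\gamma)}$. If $\Delta/\sigma\to\infty$, then $\sigma^2/\Delta=o(G)$, and the limit follows from (6) and (20). ∎

## APPENDIX C
## PROOF OF THEOREM 4

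### A. Necessity

If (9) fails, then along a subsequence two sources, say 1 and 2, have $|\mu_1-\mu_2|+|\sigma_1-\sigma_2|=O(\varepsilon^2)$. They carry a fraction of the pulses that is bounded below. After revealing the other sources, we may therefore take $K=2$. Scale so that $\mu_1=1$, and form clusters as in Appendix B with $\sigma=\sigma_1$.

For a typical pulse in a flippable cluster, let $\omega$ be the labeled pattern $a-2,\dots,b+2$. Let $\bar\omega$ be the same pattern with the labels of the cluster exchanged. Let $P^\circ$ refer to the model in which both sources have density $f_1$. The weight calculation in Appendix B, with $\nu_1=\nu_2$, shows that $\omega\mapsto\bar\omega$ preserves $P^\circ$.

By (2), the true law of $\omega$ has density $(2\lambda_2/\Lambda)R(\omega)$ with respect to $P^\circ$. Here $R$ is the product of $f_2/f_1$ over the spacings of source 2 in $\omega$. The genie therefore gives

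$$P_e^*\ge\frac{\lambda_2}\Lambda E^\circ\big[\min(R(\omega),R(\bar\omega));\ \text{flippable}\big].\tag{21}$$

Work under $P_z^\circ$ with $0<|z|\le z_*$. By symmetry, (17) holds for both signs of $z$. For a large constant $M$ and small $\sigma$, with probability at least $0.9$ the cluster is flippable and $\omega$ uses only indices $|n|\le M\sigma^{-2}$.

Under $f_1$, the variable $\log(f_2/f_1)$ has mean and variance $O(\sigma^2)$. By Kolmogorov's maximal inequality, its partial sums over $M\sigma^{-2}$ spacings on either side of $Y_0$ all exceed $-C$ with probability at least $0.9$.

Since $2\kappa z_*\to1$, inequality (14) yields $P^\circ(\text{flippable},\,R(\omega)\ge c)\ge3/4$. By invariance the same holds for $\bar\omega$, so both events hold with probability at least $1/2$. Now (21) bounds $P_e^*$ away from zero.

### B. Sufficiency

Assume (9). It suffices to treat subsequences along which the order of the periods is fixed and each $|\mu_k-\mu_l|/\varepsilon^2$ converges in $[0,\infty]$. Put two sources in the same group if this limit is finite. The groups are ordered by period. Fix a small $\delta>0$. We label a typical pulse, at time $0$, in two stages.

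*1) Finding the group:* Let $k,l$ be in different groups, with $\mu_k<\mu_l$. Put $\alpha=\operatorname{dist}(\mu_k/\mu_l,\mathbb Z)$ and $j_{kl}=\lceil1/(4\alpha)\rceil$. Then $j_{kl}\alpha\in[1/4,3/4]$ and $\alpha\ge c(\mu_l-\mu_k)$, so

$$\operatorname{dist}(j_{kl}\mu_k,\mu_l\mathbb Z)\ge\mu_l/4,\qquad j_{kl}=o(\varepsilon^{-2}).$$

Say that $k$ *passes* if, for every $l$ in a higher group, some pulse lies within $\delta$ of $j_{kl}\mu_k$. Choose the lowest group that contains a passing source.

Suppose the true source is $l$. By Kolmogorov's inequality, its next $o(\varepsilon^{-2})$ pulses are uniformly within $o(1)$ of their nominal positions, in probability. So $l$ passes with probability tending to one. A source $k$ in a lower group can then pass only if a source other than $l$ has a pulse within $\delta$ of $j_{kl}\mu_k$. This has probability at most $2\Lambda\delta$. The chosen group is thus correct with probability $1-O(\delta)-o(1)$.

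*2) Finding the source:* Let $\mu$ be a period in the group, and let $n=\lfloor\delta^3/\varepsilon^2\rfloor$. Consider the windows $[j\mu-\delta,j\mu+\delta]$, $1\le j\le n$. Record a spacing whenever two successive windows each contain exactly one pulse. Choose the source in the group that gives the recorded spacings the largest likelihood.

We analyze this rule for the correct group. Over $n$ steps, the drift of the true source relative to the windows is $O(\delta^3)$, and so is its variance. By Kolmogorov's inequality, with probability $1-O(\delta)$ its $j$th pulse lies in the $j$th window for every $j\le n$.

Call a step *clean* if neither of its two windows contains a pulse of another source. By Markov's inequality, at least $n/2$ steps are clean with probability $1-O(\delta)$. On the preceding event, the recorded spacings are exactly the true spacings at the clean steps.

The set of clean steps is independent of the true source. Given this set, those spacings are independent with density $f_l$. The Gaussian formula for the Bhattacharyya coefficient gives

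$$\int\sqrt{f_kf_l}\le(1+\text{negligible})\exp\Big(-c\,\frac{(|\mu_k-\mu_l|+|\sigma_k-\sigma_l|)^2}{\varepsilon^2}\Big).$$

With at least $n/2$ spacings, the probability that $k$ is preferred to $l$ is at most the $(n/2)$th power of this coefficient. That power tends to zero by (9).

Hence $\limsup P_e^*\le C\delta$, and letting $\delta\to0$ completes the proof. ∎
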